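\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{defn}{Definition}

\newenvironment{proof}{\medskip {\noindent\bf Proof:}}{$\parallel$ \medskip}
\newenvironment{rema}{{\noindent\bf Remark:}}{$\parallel$ \smallskip}

\begin{document}

\title{Optimal Median Confidence Regions via Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $X_i=\Delta+\epsilon_i$, $i=1,\ldots,n$, where the errors are
independent with a common continuous distribution $F$ of median zero.
Pe\~na and Kim found the equivariant confidence region (CR) for $\Delta$ of
least expected Lebesgue measure at a given $F$, and showed that the
randomized sign interval is optimal at every symmetric $F$. This note gives
a shorter, self-contained proof of both statements. The expected length of a
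gap between order statistics, divided by the probability that the gap covers
$\Delta$, is an integral of exponentials in the index of the gap. It is
therefore convex, and under symmetry it must increase away from the middle.
No density or moment assumption is needed. The same observation shows that
the optimal CR is an interval for every $F$, and that so is the adaptive CR
of Pe\~na and Kim based on the empirical distribution function.
\end{abstract}

\section{Introduction and Motivation}
\label{sect-intro}

The order statistics of a sample of size $n$ cut the real line into $n+1$
cells. The probability that a given cell contains the population median is
the same for all continuous distributions, but the expected length of the
cell is not. Which cells should be used to reach a prescribed confidence
level with the least expected length? Pe\~na and Kim \cite{PenKim} answered
this question in the nonparametric measurement error model
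\[
X_i=\Delta+\epsilon_i,\quad i=1,\ldots,n;\qquad \Delta\in\Re;\qquad
\epsilon_i\ \mbox{IID}\ F\in\mathfrak{F}_{c,0},
\]
where $\mathfrak{F}_{c,0}$ consists of the continuous distribution functions
with $F(0)=1/2$.

Write $X_{()}=(X_{(1)}<\cdots<X_{(n)})$ for the ordered sample, ties having
probability zero, and put $X_{(0)}=-\infty$ and $X_{(n+1)}=\infty$. Let $U$
be a standard uniform variable independent of the sample. A {\em region}
assigns a set $\Gamma(x,u)\subset\Re$ to each $x=(x_1<\cdots<x_n)$ and
$u\in[0,1]$, with $I\{w\in\Gamma(x,u)\}$ a Borel function of $(w,x,u)$.

\begin{defn}
A region $\Gamma$ is a CR of level $1-\alpha\in(0,1)$ if its coverage
$P\{\Delta\in\Gamma(X_{()},U)\}$ is at least $1-\alpha$ for all
$(F,\Delta)$. It is equivariant if
$\Gamma((h(x_1),\ldots,h(x_n)),u)=h(\Gamma(x,u))$ for every increasing
bijection $h$ of $\Re$.
\end{defn}

Such an $h$ is a continuous increasing map fixing $0$ followed by a
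translation, so this definition merges the two equivariance requirements of
\cite{PenKim}. By translation equivariance we may and do take $\Delta=0$.
Let $\nu$ be Lebesgue measure and let $S$ be the open interval
$\{w:0<F(w)<1\}$.

\begin{defn}
The content of an equivariant region $\Gamma$ at $F$ is
$E\,\nu[\Gamma(X_{()},U)\cap S]$. An equivariant CR of level $1-\alpha$ is
optimal at $F$ if no other such CR has smaller content at $F$.
\end{defn}

Intersecting with $S$ affects only the two unbounded cells. It reproduces
the convention of \cite{PenKim}, under which these cells stop at the ends of
the support. A remark in section \ref{sect-symmetric} covers the untruncated
content as well. For $k=0,1,\ldots,n$, set
\[
b(k)=\binom{n}{k}2^{-n},\qquad
l(k)=E\,\nu\left[[X_{(k)},X_{(k+1)})\cap S\right],\qquad
r(k)=\frac{b(k)}{l(k)},\qquad q(k)=\frac{l(k)}{b(k)}.
\]
The expected spacing $l(k)\in(0,\infty]$ equals the difference of expected
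order statistics used in \cite{PenKim} whenever that difference is defined.
We use the conventions $0\cdot\infty=0$, $1/\infty=0$ and $1/0=\infty$, and
write $E[Y;A]$ for $E[YI_A]$.

The main result of \cite{PenKim} has two parts. First, an optimal CR at $F$
is obtained by admitting cells in decreasing order of $r(k)$, with
randomization at the last step. Second, for symmetric $F$ this order runs
from the middle outward, so that one CR is optimal at all symmetric $F$. Our
contribution is a simpler proof of this result, based on the convexity of
$q$. Section \ref{sect-optimal} proves the first part and section
\ref{sect-symmetric} the second. Statements 1--4 are numbered like their
counterparts in the November 2018 version of \cite{PenKim}, to which all our
comparisons refer. Section \ref{sect-adaptive} draws a consequence for the
shape of the regions, section \ref{sect-review} credits earlier work and
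compares the proofs, and section \ref{sect-conclusion} concludes.

\section{Development of the Optimal CR}
\label{sect-optimal}

\subsection{Form of Equivariant Regions}

Let $B(w)=\#\{i:X_i\le w\}$. This variable is binomial with parameters $n$
and $F(w)$, and the $k$th cell $[X_{(k)},X_{(k+1)})$ is $\{w:B(w)=k\}$. In
particular, $B=B(0)$ has mass function $b$. A {\em rule} is a Borel map
$\delta:\{0,\ldots,n\}\times[0,1]\to\{0,1\}$. Each rule defines an
equivariant region $\Gamma_\delta=\{w:\delta(B(w),U)=1\}$.

\begin{lemm}
\label{lemm-form}
Every equivariant region $\Gamma$ agrees with some $\Gamma_\delta$, except
possibly at the data points. With $A=\{\delta(B,U)=1\}$, its coverage is
$P(A)$ and its content is
\begin{equation}
\label{eq-content}
E\sum_{k=0}^n\delta(k,U)\,l(k)=E[q(B);A].
\end{equation}
\end{lemm}

\begin{proof}
Put $\delta(k,u)=I\{k+\frac12\in\Gamma((1,\ldots,n),u)\}$. If $w$ is not a
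data point, some piecewise linear increasing bijection sends each $X_{(i)}$
to $i$ and $w$ to $B(w)+\frac12$. Equivariance then gives
$I\{w\in\Gamma(X_{()},U)\}=\delta(B(w),U)$. The data points have Lebesgue
measure zero and almost surely avoid $0$. So the coverage is $P(A)$ and,
since $U$ is independent of the sample, the content and both sides of
(\ref{eq-content}) equal $\sum_k q(k)b(k)P\{\delta(k,U)=1\}$.
\end{proof}

Since $P(A)$ does not depend on $F$, the region is a CR of level $1-\alpha$
exactly when $P(A)\ge1-\alpha$.

\subsection{Choice of the Cells}

Call $\delta^*$ a {\em threshold rule} if $E\delta^*(B,U)=1-\alpha$ and, for
some $c\in[0,\infty)$, we have $r(k)\ge c$ whenever $\delta^*(k,u)=1$ and
$r(k)\le c$ whenever $\delta^*(k,u)=0$. The rule of \cite{PenKim} is
\begin{equation}
\label{eq-rule}
\delta^*(k,u)=I\{r(k)>c\}+I\{r(k)=c\}\,I\{u\le\gamma\},
\end{equation}
where $c$ is the least value of $r$ with $P\{r(B)>c\}\le1-\alpha$, and
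$\gamma$ solves
\[
P\{r(B)>c\}+\gamma P\{r(B)=c\}=1-\alpha.
\]
Minimality of $c$ gives $P\{r(B)\ge c\}>1-\alpha$, so $\gamma\in[0,1)$. The
left side above is thus $E\delta^*(B,U)$, and (\ref{eq-rule}) is a threshold
rule.

\begin{theo}[Pe\~na and Kim]
\label{theo-optimal}
Let $F\in\mathfrak{F}_{c,0}$, and let $\delta^*$ be (\ref{eq-rule}) or any
other threshold rule. Every rule $\delta$ with $E\delta(B,U)\ge1-\alpha$
satisfies
\[
E\sum_{k=0}^n\delta^*(k,U)\,l(k)\le E\sum_{k=0}^n\delta(k,U)\,l(k).
\]
Hence $\Gamma_{\delta^*}$, whose coverage is exactly $1-\alpha$, is optimal
at $F$.
\end{theo}

\begin{proof}
Let $A^*$ and $A$ be the events attached to $\delta^*$ and $\delta$ in Lemma
\ref{lemm-form}, and let $t=1/c$. Then $q(B)\le t$ on $A^*$, $q(B)\ge t$ off
$A^*$, and $P(A^*)\le P(A)$. Therefore
\[
E[q(B);A^*\setminus A]\le tP(A^*\setminus A)\le tP(A\setminus A^*)
\le E[q(B);A\setminus A^*].
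\]
Add $E[q(B);A\cap A^*]$ to both ends and apply (\ref{eq-content}).
\end{proof}

\section{Optimal CRs under Symmetric Distributions}
\label{sect-symmetric}

\subsection{Ordering of the Cells}

Call $F$ symmetric if $F(-w)=1-F(w)$ for all $w$. The next statement covers
even and odd $n$ together.

\begin{theo}[Pe\~na and Kim]
\label{theo-ratio}
If $F\in\mathfrak{F}_{c,0}$ is symmetric, then $r(j)=r(n-j)$ for all $j$,
and
\[
r(k)\ge r(j)\quad\mbox{whenever}\quad |k-n/2|<|j-n/2|.
\]
The inequality is strict unless both sides are zero.
\end{theo}

The exception cannot be removed, since $r(0)=r(1)=0$ for the Cauchy
distribution. The theorem rests on a fact that requires no symmetry.

\begin{lemm}
\label{lemm-convex}
For every $F\in\mathfrak{F}_{c,0}$,
\begin{equation}
\label{eq-pearson}
q(k)=2^n\int_S F(w)^k[1-F(w)]^{n-k}\,dw .
\end{equation}
If $i<k<j$, then $q(k)\le\max\{q(i),q(j)\}$, strictly when $q(k)<\infty$.
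\end{lemm}

\begin{proof}
By Tonelli's theorem $l(k)=\int_S P\{B(w)=k\}\,dw$, which is
(\ref{eq-pearson}). The integrand $(1-F)^n[F/(1-F)]^k$ is an exponential
function of $k$. It is thus convex in $k$, and strictly so for $w$ in the
nonempty open set $\{0<F<1/2\}$. Writing $k=\lambda i+(1-\lambda)j$ and
integrating gives $q(k)\le\lambda q(i)+(1-\lambda)q(j)$, strictly when
$q(k)<\infty$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{theo-ratio}:}
Replacing $w$ by $-w$ in (\ref{eq-pearson}) gives $q(j)=q(n-j)$. If
$|k-n/2|<|j-n/2|$, then $k$ lies strictly between $j$ and $n-j$. By Lemma
\ref{lemm-convex}, $q(k)\le q(j)$, strictly when $q(k)<\infty$. Take
reciprocals. $\parallel$

\subsection{The Randomized Sign Interval}

Let $k_2$ be the least integer with $P\{B\le k_2\}\ge1-\alpha/2$, and let
$k_1=n-k_2$. Then $k_1\le k_2$ and
$P\{k_1<B<k_2\}<1-\alpha\le P\{k_1\le B\le k_2\}$. So there is a
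$\gamma\in(0,1]$ for which the rule
\[
\delta^*(k,u)=I\{k_1<k<k_2\}+I\{k\in\{k_1,k_2\}\}\,I\{u\le\gamma\}
\]
has $E\delta^*(B,U)=1-\alpha$. Its region, called $\Gamma_{10}$ in
\cite{PenKim}, is $[X_{(k_1)},X_{(k_2+1)})$ when $U\le\gamma$ and
$[X_{(k_1+1)},X_{(k_2)})$ otherwise. It does not depend on $F$.

\begin{coro}
\label{coro-sign}
The region $\Gamma_{10}$ has coverage $1-\alpha$ at every
$F\in\mathfrak{F}_{c,0}$ and is optimal at every symmetric $F$.
\end{coro}

\begin{proof}
The coverage is given by Lemma \ref{lemm-form}. For symmetric $F$, Theorem
\ref{theo-ratio} makes $\delta^*$ a threshold rule with $c=r(k_2)$, and
Theorem \ref{theo-optimal} applies.
\end{proof}

\begin{rema}
If content is measured without intersecting with $S$, then $l(0)$ and $l(n)$
become infinite and the other $l(k)$ are unchanged. Section
\ref{sect-optimal} applies word for word, and the conclusion of Theorem
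\ref{theo-ratio} survives when $r(0)$ and $r(n)$ are replaced by zero. So
Theorems \ref{theo-optimal} and \ref{theo-ratio} and Corollary
\ref{coro-sign} hold for this content too.
\end{rema}

\section{Shape of the Optimal and Data-Adaptive CRs}
\label{sect-adaptive}

For unknown $F$ and $n\ge2$, the adaptive region $\Gamma_{13}$ of
\cite{PenKim} uses the rule (\ref{eq-rule}) with $r$ replaced by $1/\hat q$,
where
\[
\hat q(k)=2^n\sum_{i=1}^{n-1}\left(\frac in\right)^k
\left(1-\frac in\right)^{n-k}\left(X_{(i+1)}-X_{(i)}\right)
\]
is (\ref{eq-pearson}) evaluated at the empirical distribution function.
Section 7 of that paper allows for the possibility that $\Gamma_{13}$ is not
an interval. This cannot occur.

\begin{coro}
For every $F\in\mathfrak{F}_{c,0}$, the optimal CR given by (\ref{eq-rule})
is an interval, possibly empty or unbounded. The same is true of
$\Gamma_{13}$.
\end{coro}

\begin{proof}
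Depending on $U$, the set of selected indices is $\{k:q(k)<1/c\}$ or
$\{k:q(k)\le1/c\}$. By Lemma \ref{lemm-convex} either set consists of
consecutive integers, so its cells form an interval. For each sample,
$\hat q$ is a positive combination of exponentials in $k$, hence convex, and
the same reasoning applies.
\end{proof}

\section{Brief Review of Existing Arguments}
\label{sect-review}

Theorems \ref{theo-optimal} and \ref{theo-ratio}, Corollary
\ref{coro-sign}, and the plan of reducing to cells and ranking them are due
to Pe\~na and Kim \cite{PenKim}. Theirs is the only earlier proof of the
result that we know. The nonrandomized sign interval goes back to Thompson
\cite{Tho36}. Zieli\'nski \cite{Zie04} treats quantile estimation under
monotone equivariance, together with exact interval estimation, and the
reduction of invariant tests to signs is classical
\cite[chapter 6]{LehRom05}.

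The individual tools are also known. The inequality proving Theorem
\ref{theo-optimal} is the exchange argument behind the Neyman--Pearson lemma
and the bathtub principle \cite[Theorem 1.14]{LieLos01}. Formula
(\ref{eq-pearson}) is Pearson's \cite{Pea02}. Its derivation from the
binomial count $B(w)$ appears in Tsirelson \cite[Lemma 6]{Tsi19}, and is an
instance of Pratt's identity for expected length \cite{Pra61}. Convexity of
moment sequences is standard, as is the link between expected order
statistics and moment problems \cite{Kad71,Pap17}. Tsirelson
\cite{Tsi19} uses a moment representation to prove log-convexity of the top
expected spacing in the sample size, under an increasing hazard rate. What
we add is the use of convexity in the index $k$ to order the cells.

The main saving is in Theorem \ref{theo-ratio}. The proof in \cite{PenKim}
obtains Pearson's formula from the distributions of the order statistics and
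substitutes $u=F(w)$. It then folds the integral at $u=1/2$, factors the
first differences in $k$, and finds their signs by differentiating an
auxiliary function in three cases. Here everything after Pearson's formula
is replaced by the fact that a convex sequence with equal values at two
points is no larger between them. The substitution also introduces the
factor $1/f(F^{-1}(u))$, which presupposes a density $f$ and omits any
interval in $S$ on which $F$ is constant. The present argument covers all
continuous $F$, as the statement requires.

There are two smaller savings. In Lemma \ref{lemm-form}, a single map moves
the data and the candidate point together, in place of successive
translations and monotone maps. Theorem \ref{theo-optimal} already has a
short Neyman--Pearson proof in \cite{PenKim}, and no new idea is claimed for
it. The form used here neither subtracts contents nor cancels $c$, so
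infinite expected spacings and the case $c=0$ need no separate treatment.

\section{Concluding Remarks}
\label{sect-conclusion}

For every continuous $F$, the expected length per unit of coverage is convex
in the index of the cell. This makes the optimal equivariant CR an interval,
and symmetry serves only to center that interval at $n/2$. The number of
modes of $F$ never enters, which explains why Theorem \ref{theo-ratio} holds
for well-separated symmetric mixtures, a feature that Pe\~na and Kim found
surprising. As in their development, optimality throughout is within the
class of equivariant CRs.

\end{document}
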